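# Only the Exponential Multiplicative Weights Update Always Converges to the Boundary

Claude

*Autonomous unpublished manuscript*

Bailey and Piliouras proved that exponential Multiplicative Weights Update (MWU) carries play to the boundary in constant-sum games with an interior equilibrium. They suggested that linear MWU does the same. We ask which rules $w\leftarrow w\,\phi(\epsilon u)$ have this property, and prove that among smooth rules with $\phi'>0$ only the exponential does.

- **Two agents:** Every other rule keeps an open set of initial conditions away from the boundary forever, in an open set of $3\times3$ constant-sum games. For linear MWU this happens in zero-sum games at every step size.
- **Many agents:** In zero-sum polymatrix games, linear MWU can spiral *inward* from nearly pure strategies and remain within $\delta$ of the equilibrium. For small $\epsilon$, binary choices and a uniform equilibrium, the number of agents this takes is $\Theta(\epsilon^{-2}\delta^{-2})$.
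- **Generic games:** In almost every two-agent game, linear MWU with a small enough step size does converge to the boundary from almost every initial condition.

## 1 INTRODUCTION

MWU has two standard forms. A strategy with payoff $u$ has its weight multiplied by $e^{\epsilon u}$ in the exponential form [10] and by $1+\epsilon u$ in the linear form [1]. The two agree to first order, have comparable regret bounds, and are often treated as one algorithm. The linear form is also the equation of natural selection with discrete generations [4].

Bailey and Piliouras [2] showed that the exponential form spirals away from any interior equilibrium of a zero-sum game and converges to the boundary. Their proof rests on the monotonicity of the K-L divergence from the equilibrium. For the linear form they found that this monotonicity fails. They recovered convergence to the boundary for skew-symmetric games in which both agents start from the same strategy, and offered a simulation as evidence for the general case [2, Section 4.2].

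Their theorem admits two readings. Divergence might be the inevitable result of following a conservative flow in discrete steps, in which case the precise update should not matter. Or it might depend on the algebra of the exponential function. To decide between the two, we let the multiplier be an arbitrary increasing function $\phi(\epsilon u)$ and ask: *for which $\phi$ must play converge to the boundary?*

### 1.1 Results

We first show that the property characterizes the exponential (Theorem 3.2). For any other rule we construct a $3\times3$ game with a unique, fully mixed equilibrium and a trapping region in the interior. The region survives perturbations of the game. In particular, the suggested extension to linear MWU is false at every step size.

These two-agent traps lie very close to the boundary. In networks the failure is visible at full scale. We build a zero-sum polymatrix game with $O(\epsilon^{-2}\delta^{-2})$ agents in which linear MWU moves an open set of nearly pure profiles to within $\delta$ of the equilibrium and keeps them there (Theorem 3.3). Exponential MWU sends the same profiles to the boundary.

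We then show what remains true. The number of agents above is optimal up to a constant factor (Corollary 4.4). In two-agent games, almost every initial condition converges to the boundary unless some $2\times2$ subgame is within $O(\epsilon)$ of having additively separable payoffs (Theorem 4.2). Finally, $3\times 3$ is the smallest size at which our counterexample can occur (Proposition 4.5).

### 1.2 Related Work

**Divergence of MWU.** Convergence of exponential MWU to the boundary was proved in [2] and, independently, by Cheung [5]. Earlier, Eshel and Akin [9] studied the instability of mixed equilibria under selection and observed that replicator dynamics preserve volume in logarithmic coordinates. Cheung and Piliouras [6, 7] showed that exponential MWU and related algorithms expand this volume in zero-sum games, and concluded that a dense set of initial conditions must approach the boundary. Section 4 adapts their method, and the nondegeneracy condition of Theorem 4.2 appears in [7]. Our traps show that their conclusion does not extend to linear MWU. The linear and exponential rules were already known to differ in congestion games with large step sizes [15]. We know of no earlier interior attractor for the linear rule in zero-sum games with an interior equilibrium.

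**Stabilizing the dynamics.** Convergence can be obtained by changing the algorithm, for instance through optimism [8, 14], state-dependent step sizes [3] or negative step sizes [17]. Payoff-dependent speeds also occur in Maynard Smith's version of the replicator equation [13]. Our agents use unmodified linear MWU with a common, constant, positive step size. One ingredient of Theorem 3.3 is that an oscillating multiplier contracts, since $(1+s)(1-s)<1$. The same effect drives the schedules of Shugart and Altschuler [17].

**Techniques.** We use the resemblance between dynamics near the boundary and best-response cycles [11], modified differential equations [12], and the decomposition of a network into synchronized and transverse modes [16].

## 2 DEFINITIONS

### 2.1 Constant-Sum Polymatrix Games

Player $i$ has a finite strategy set and a mixed strategy $x_i$. Her strategies earn the payoff vector $v_i(x)=\sum_{j\ne i}A_{ij}x_j$, and her utility is $u_i(x)=\langle x_i,v_i(x)\rangle$. The game is *constant-sum* if every matrix $A_{ij}+A_{ji}^{\top}$ has equal entries, and *zero-sum* if these entries are $0$. It has *payoffs in $[-1,1]$* if $|u_i|\le1$ for all $i$. At a fully mixed Nash equilibrium $x^*$, each vector $v_i(x^*)$ has equal entries.

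### 2.2 Multiplicative Update Rules

A *rule* is a $C^\infty$ function $\phi$ on an open interval with $\phi>0$ and $\phi'>0$. With step size $\epsilon>0$ it defines the update

$$x^{t+1}_{is}=\frac{x^t_{is}\,\phi(\epsilon v_{is}(x^t))}{\sum_{s'}x^t_{is'}\,\phi(\epsilon v_{is'}(x^t))}.\tag{MWU$_\phi$}$$

We consider only games for which all arguments lie in the domain of $\phi$.

Let $f=\ln\phi$. The rule is *exponential* if $f$ is affine. It is *normalized* if $f(s)=s+\theta s^2+O(s^3)$ near $0$ for some $\theta$. *Linear MWU* is the normalized rule $\phi(s)=1+s$, for which $\theta=-1/2$.

### 2.3 Convergence to the Boundary and Traps

Let $\Phi$ denote the update map on fully mixed profiles. We parametrize these profiles by the log-odds $\ln(x_{is}/x_{i0})$ against a reference strategy, and measure volume in these coordinates. An orbit *converges to the boundary* if it visits each compact set of fully mixed profiles finitely often.

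We use the following result of [2, Theorems 3.3 and 3.4]. *In a constant-sum polymatrix game with a fully mixed equilibrium, every fully mixed non-equilibrium initial condition converges to the boundary under an exponential rule with any fixed step size.*

**Definition 2.1.** A *trap* is a nonempty compact set $K$ of fully mixed profiles such that for each $x\in K$ there is $t\ge1$ with $\Phi^t(x)\in\operatorname{int}K$.

By compactness, the return times can be taken bounded. Hence all orbits that start in a trap stay a fixed positive distance from the boundary. For the same reason, a trap remains a trap after a small perturbation of the game.

## 3 FAILURE OF CONVERGENCE TO THE BOUNDARY

We begin with two players.

**Theorem 3.1.** *Let $\phi$ be a normalized rule with $\theta\neq0$. For every sufficiently small $\epsilon$ there is a nonempty open set of $3\times3$ zero-sum games with payoffs in $[-1,1]$, each having a unique, fully mixed Nash equilibrium and a trap.*

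The games superimpose two biased copies of Matching Pennies. Number the strategies $0,1,2$, and let $x,y$ be the two mixed strategies. Put $\tilde x_k=x_k-m_k$ and $\tilde y_k=y_k-n_k$ for $k=1,2$. The first player's payoff is

$$u=-g_1\tilde x_1\tilde y_1-g_2\tilde x_2\tilde y_2+\epsilon\beta\,\tilde x_2\tilde y_1,\qquad m_1=n_2=l,\quad m_2=n_1=\tfrac14.\tag{1}$$

Here $\{g_1,g_2\}=\{\frac14,\frac12\}$, ordered so that $\theta(g_1-g_2)>0$. The parameters $(l,\beta)$ will be chosen within $O(\epsilon)$ of $(\frac5{12},0)$. For linear MWU the resulting matrix is within $O(\epsilon)$ of

$$\frac1{192}\begin{pmatrix}-15&5&9\\-3&-31&21\\25&45&-47\end{pmatrix}.$$

Near the boundary, the two copies can behave as independent oscillators. The curvature of $f$ couples them and locks their phases. We arrange that, in the locked state, the players change strategy at the same moment once per cycle. At that moment volume contracts, which makes the cycle attracting. The proof is in Appendix A.

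The characterization follows.

**Theorem 3.2.** *For a rule $\phi$ and a step size $\epsilon>0$, the following are equivalent.*

1. *$\phi$ is exponential.*
2. *In every 2-player constant-sum game with a fully mixed equilibrium, every fully mixed non-equilibrium initial condition converges to the boundary.*
3. *No $3\times3$ constant-sum game with a unique, fully mixed equilibrium has a trap.*

*For linear MWU and every $\epsilon\in(0,1)$, statement 3 fails for an open set of zero-sum games with payoffs in $[-1,1]$.*

*Proof.* Statement 1 implies statement 2 by [2]. Statement 2 implies statement 3 because a trap has nonempty interior.

Suppose $\phi$ is not exponential, and choose $s_0$ with $f''(s_0)\ne0$. The function $f(s_0+s/f'(s_0))-f(s_0)$ is the logarithm of a normalized rule with $\theta\neq0$. Theorem 3.1 gives a game $A$ in which that rule has a trap at some small step size $h$. Its update map equals the update map of $\phi$ with step size $\epsilon$ in the constant-sum game with payoffs $(s_0\pm hA/f'(s_0))/\epsilon$. So statement 3 fails. For linear MWU take $s_0=0$ and $h\le\epsilon$. □

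### 3.1 Linear MWU Spirals Inward in Polymatrix Games

The traps of Theorem 3.1 have log-odds of order $\epsilon^{-3}$, so a plot would not distinguish them from the boundary. With more players, the outward spiral can be reversed.

**Theorem 3.3.** *For every $\epsilon\in(0,1)$ and $\delta\in(0,\frac14]$ there is a zero-sum polymatrix game with $O(\epsilon^{-2}\delta^{-2})$ players, at most two strategies per player and payoffs in $[-1,1]$, with the following properties.*

1. *The uniform profile $x^*$ is the only Nash equilibrium.*
2. *Linear MWU with step size $\epsilon$ has a trap $K$. Its interior contains the profile in which every player with two strategies gives the first one probability $1-\delta$.*
3. *Every orbit that starts in $K$ satisfies $\|x^t-x^*\|_\infty\le\delta$ for all large $t$.*

The construction uses side payments. Adding $s$ to all of a player's payoffs has no effect under the exponential rule. Under the linear rule it divides her step size by $1+\epsilon s$. Players can therefore regulate one another's speed without changing anyone's incentives.

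Let $n$ be the least even integer with $n\geq1000/(\epsilon\delta)^2$. There are players $P_1,\dots,P_n$ and $Q_1,\dots,Q_n$ with actions $\pm1$. Let $a,b\in[-1,1]^n$ list their expected actions, and let $\bar b$ be the mean of the entries of $b$. Let $\Pi$ be the adjacency matrix of a perfect matching on $\{1,\dots,n\}$, and put

$$M=\omega I+\tfrac{1-\omega}{n}\mathbf 1\mathbf 1^\top,\qquad U=\tfrac1{n-1}(\mathbf 1\mathbf 1^\top-I),\qquad \Lambda=8/\delta^2,\qquad\mu=-\Lambda/\eta .$$

The payoffs are

$$\begin{aligned}u_{P_k}&=\tfrac h\epsilon\, a_k(Mb)_k+\tfrac1\epsilon\big(\eta\bar b+\mu h(Ua)_k\big),\\ u_{Q_k}&=-\tfrac h\epsilon\, b_k(Ma)_k+\tfrac14\big((\Pi-U)b\big)_k .\end{aligned}\tag{2}$$

The positive parameters $\eta$ and $\omega$ are chosen small first, and $h$ is chosen small afterwards.

The first terms in (2) are pairwise games of Matching Pennies. The second terms are side payments, and none depends on its recipient's action. To realize them with zero-sum edges, give each player a *bank*, which is an additional player with a single strategy. Suppose $i$'s side payment contains a term $cs$, where $s$ is the action of $j$. Then $j$ pays $cs$ to $i$, and $i$'s bank pays $cs$ to $j$. This gives a zero-sum polymatrix game with $4n$ players. Its payoffs lie in $[-1,1]$ when $\eta$ and $h$ are small.

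The payments to the $P_k$ damp the collective oscillation. They also push the players out of step, but this effect is divided among $n-1$ directions. The payments among the $Q_k$ contract each of these directions at a rate proportional to $\epsilon^2\delta^2$, and for our choice of $n$ the contraction prevails. Appendix B gives the proof.

## 4 EXTENSIONS

We now identify settings in which a non-exponential rule behaves like the exponential one. In Sections 4.1 and 4.2 the rule is normalized, the game is constant-sum with payoffs in $[-1,1]$, and the constants $c,C_0>0$ depend only on the rule.

### 4.1 Generic 2-Player Games

Let $\mathbf A=(A_{ij})$ be the block matrix of the game. Let $C$ be block diagonal with blocks $C_i=\operatorname{diag}(x_i)-x_ix_i^\top$, and let $\Delta=\operatorname{diag}(f'(\epsilon v_{is}(x)))$. Define

$$S=C^{1/2}\mathbf AC^{1/2},\qquad E=C^{1/2}(\Delta-I)\mathbf AC^{1/2}.$$

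Since $C_i\mathbf 1=0$ and the game is constant-sum, $S$ is skew-symmetric. Matrix norms in this section are Frobenius norms.

**Lemma 4.1.** *If $\epsilon\le c$, then $\Phi$ is a diffeomorphism, and $\ln\det D\Phi\ge\epsilon^2\|S\|^2/8$ wherever $\|E\|\le\|S\|/4$. This holds for any number of players.*

*Proof.* Take $c\le0.03$ so small that $f'\le2$ on $[-c,c]$. In log-weights the derivative of the update is $I+\epsilon\Delta\mathbf AC$. It fixes every vector that is constant on blocks, so passing to log-odds does not change its determinant.

On log-odds use the norm $|w|_\circ=\max_i(\max_sw_{is}-\min_sw_{is})$. The entry $(\mathbf ACw)_{is}$ is the sum over $j$ of the covariances of $A_{ij}(s,\cdot)$ and $w_j$ under $x_j$. The ranges of the functions $A_{ij}(s,\cdot)$ have total length at most $2$, so this entry is at most $|w|_\circ/2$ in absolute value. Hence $\Phi-\mathrm{id}$ is $2\epsilon$-Lipschitz, and $\Phi$ is a diffeomorphism.

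The eigenvalues $\lambda_k$ of $\epsilon\Delta\mathbf AC$ are those of $\epsilon(S+E)$. They have modulus at most $2\epsilon$, and they sum to zero because the diagonal blocks vanish. If $\|E\|\le\|S\|/4$, then

$$\sum\lambda_k^2=\epsilon^2\operatorname{tr}(S+E)^2\le-\tfrac7{16}\epsilon^2\|S\|^2,\qquad\sum|\lambda_k|^2\le\epsilon^2\|S+E\|^2\le\tfrac{25}{16}\epsilon^2\|S\|^2.$$

Therefore $\ln\det D\Phi\ge-\frac12\sum\lambda_k^2-2\epsilon\sum|\lambda_k|^2\ge\epsilon^2\|S\|^2/8$. □

For a matrix $A$ with at least two rows and columns, let

$$\iota(A)=\min_{s\ne s',\,r\ne r'}|A_{sr}-A_{s'r}-A_{sr'}+A_{s'r'}|.$$

This is positive for almost every $A$.

**Theorem 4.2.** *In a 2-player game with payoff matrix $A$, if $0<\epsilon\le c\,\iota(A)$, then almost every initial condition converges to the boundary.*

*Proof.* For any matrix $B$,

$$\|C_1^{1/2}BC_2^{1/2}\|^2=\sum_{s<s',\,r<r'}x_{1s}x_{1s'}x_{2r}x_{2r'}(B_{sr}-B_{s'r}-B_{sr'}+B_{s'r'})^2.$$

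The entries of $(\Delta-I)\mathbf A$ are at most $C_0\epsilon$ in absolute value. Thus $S\ne0$ and $\|E\|\le4C_0\epsilon\|S\|/\iota(A)\le\|S\|/4$ when $c$ is small. By Lemma 4.1, $\det D\Phi>1$ everywhere.

Fix a compact set $K$ of fully mixed profiles, and choose $d>0$ with $\det D\Phi\ge1+d$ on $K$. Let $K_j$ be the set of points of $K$ that return to $K$ at least $j$ times. The first-return map is injective, maps $K_{j+1}$ into $K_j$, and multiplies volume by at least $1+d$. So $\operatorname{vol}K_j\le(1+d)^{-j}\operatorname{vol}K$, and $\bigcap_jK_j$ is null. Its preimages under the iterates of $\Phi$ are null as well. Exhausting the interior by countably many compact sets finishes the proof. □

### 4.2 The Number of Players Needed

For a fully mixed equilibrium $x^*$, let $\chi^2(x)=\sum_{i,s}(x_{is}-x^*_{is})^2/x_{is}$.

**Theorem 4.3.** *Consider a polymatrix game with a fully mixed equilibrium $x^*$ in which not every profile is an equilibrium. If $\epsilon\le c$, then almost every orbit satisfies $\chi^2(x^t)>c/\epsilon^2$ infinitely often.*

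*Proof.* Let $\bar\Delta$ equal $f'(\epsilon u_i(x))I$ on block $i$, and write $\Delta-I=(\bar\Delta-I)+(\Delta-\bar\Delta)$. The first part commutes with $C^{1/2}$, so its contribution to $E$ has norm at most $C_0\epsilon\|S\|$. Since $C_i\preceq\operatorname{diag}(x_i)$, the contribution of the second part has squared norm at most

$$C_0^2\epsilon^2\sum_{i,s}x_{is}(v_{is}-u_i)^2\sum_{j}\operatorname{Var}_{x_j}A_{ij}(s,\cdot)\le C_0^2\epsilon^2|C^{1/2}v|^2.$$

Here the inner sum is the variance of a payoff in $[-1,1]$, so it is at most $1$.

Put $w_{is}=(x_{is}-x^*_{is})/x_{is}$. Then $Cw=x-x^*$ and $|C^{1/2}w|^2=\chi^2$. Consequently $C^{1/2}v=C^{1/2}\mathbf A(x-x^*)=SC^{1/2}w$, and

$$\|E\|\le C_0\epsilon(1+\chi)\|S\|.$$

For small $c$, Lemma 4.1 therefore applies throughout the compact set $K=\{\chi^2\le c/\epsilon^2\}$.

Moreover, $S\neq0$ on $K$. Otherwise $\mathbf A(y-x^*)$ would be constant on blocks for every profile $y$, and every profile would be an equilibrium. Hence $\det D\Phi\ge1+d$ on $K$ for some $d>0$.

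The set $Z$ of points whose orbits stay in $K$ has finite volume and satisfies $\Phi(Z)\subseteq Z$. It is therefore null, and so are its preimages. □

**Corollary 4.4.** *Let $\epsilon\le c$ and $\delta\le\frac14$. Suppose each player has at most two strategies, the uniform profile is an equilibrium, and a positive-measure set of non-equilibrium orbits eventually stays within $\delta$ of it in every coordinate. Then there are more than $c/(6\epsilon^2\delta^2)$ players.*

*Proof.* Within distance $\delta$ of the uniform profile, each player contributes at most $\delta^2/(\frac14-\delta^2)<6\delta^2$ to $\chi^2$. Apply Theorem 4.3. □

### 4.3 $2\times2$ Games

A 2-player constant-sum game with a unique, fully mixed equilibrium is square. The next statement therefore shows that the size $3\times3$ in Theorem 3.2 is minimal. Its proof is the convexity argument of [2] with a different energy.

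**Proposition 4.5.** *In a $2\times2$ constant-sum game with a unique, fully mixed equilibrium, every fully mixed non-equilibrium initial condition converges to the boundary, for every rule and step size.*

*Proof.* There is no pure saddle point, so we can label the strategies so that both diagonal payoffs of the first player exceed both off-diagonal ones. In log-odds the update is then $(p,q)\mapsto(p+\alpha_1(q),\,q-\alpha_2(p))$, where $\alpha_1,\alpha_2$ are strictly increasing and vanish at the equilibrium $(p^*,q^*)$.

The function $V=\int_{p^*}^p\alpha_2+\int_{q^*}^q\alpha_1$ is strictly convex with compact sublevel sets. Each step is orthogonal to $\nabla V$, so $V$ strictly increases away from the equilibrium. Its increments are bounded below on compact sets that omit the equilibrium. Hence $V\to\infty$. □

## 5 CONCLUSIONS

Convergence to the boundary in every constant-sum game with an interior equilibrium is a property of the exponential function. Rules that agree with it to first order share the property in generic two-agent games at small step sizes, for almost every initial condition. They lose it on open sets of games, and in large networks linear MWU can move in the opposite direction. Read biologically, pairwise zero-sum competition with discrete generations can maintain every type indefinitely without mutation.

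Our games depend on the step size, and our networks use passive banks. We do not know whether one game can have a trap for all small step sizes, or whether Theorem 3.3 holds without banks.

## A PROOF OF THEOREM 3.1

Write $\pi=(l,\beta)$, and take $\pi$ near $\pi_0=(\frac5{12},0)$. The game (1) has the fully mixed equilibrium $\tilde x=\tilde y=0$. It is unique because the bilinear form (1) is nondegenerate. Both properties are open, as is having a trap. It therefore suffices to find one $\pi$ with a trap for each small $\epsilon$.

Throughout, $k\in\{1,2\}$, $j=3-k$ and $\sigma(s)=1/(1+e^{-s})$.

**The modified flow.** Let $z=(p_1,p_2,q_1,q_2)$, where $p_k=\ln(x_k/x_0)$ and $q_k=\ln(y_k/y_0)$. Then $\Phi(z)=z+\epsilon F_0+\epsilon^2F_1+O(\epsilon^3)$. The $p_k$ and $q_k$ components of $F_0$ are

$$P_k=-g_k\tilde y_k,\qquad Q_k=g_k\tilde x_k .$$

At $\epsilon=0$, strategy $0$ earns $-\sum_i m_iP_i$ for the first player and $-\sum_i n_iQ_i$ for the second. The corresponding components of $F_1$ are therefore

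$$\theta P_k\Big(P_k-2\sum_im_iP_i\Big)+\beta\tilde y_1\mathbf 1_{k=2},\qquad\theta Q_k\Big(Q_k-2\sum_in_iQ_i\Big)-\beta\tilde x_2\mathbf 1_{k=1}.\tag{3}$$

The displacement $\Phi(z)-z$ is a smooth function of $(x,y,\epsilon,\pi)$ on the *closed* product of simplices. Differentiation in $z$ preserves this class of functions and commutes with restriction to a face. Matching Taylor coefficients in $\epsilon$, as in [12, Section IX.1], gives a vector field in the same class,

$$G=F_0+\epsilon\big(F_1-\tfrac12DF_0\,F_0\big)+O(\epsilon^2),\tag{4}$$

whose time-$\epsilon$ map differs from $\Phi$ by $O(\epsilon^{20})$ in $C^1$. The estimate is uniform in $z$ and also holds on each face. We study $\dot z=G$ and return to $\Phi$ at the end.

**The cycle.** As long as $x_1x_2$ and $y_1y_2$ are negligible, we have $x_k\approx\sigma(p_k)$ and $y_k\approx\sigma(q_k)$. The flow of $F_0$ then splits into two oscillators $(p_k,q_k)$ with conserved energies

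$$H_k=\ln(1+e^{p_k})-m_kp_k+\ln(1+e^{q_k})-n_kq_k .$$

Replace $\sigma$ for the moment by a step function, and $\ln(1+e^s)$ by $\max(s,0)$. An oscillator of period $T$ passes through $(x_k,y_k)=(1,0),(1,1),(0,1),(0,0)$ and spends the fractions

$$m_k(1-n_k),\quad m_kn_k,\quad(1-m_k)n_k,\quad(1-m_k)(1-n_k)$$

of its period in these states. Its energy is $g_k\kappa T$, where $\kappa=\frac3{16}l(1-l)$.

Take $l=\frac5{12}$ and $T=48$, and let $x_1$ switch on just as $y_2$ switches off. Then $x_1,y_1,x_2,y_2$ are on during $[0,20]$, $[15,27]$, $[21,33]$, $[28,48]$ respectively. The two intervals of each player are disjoint, as the splitting requires. The players run through seven pure profiles:

$$(0,2)\Rightarrow(1,0)\to(1,1)\to(0,1)\to(2,1)\to(2,0)\to(2,2)\to(0,2).$$

At each single arrow one coordinate of $z$ changes sign. At the double arrow both $p_1$ and $q_2$ do. We call these the *active* coordinates of the switch.

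**The return map.** For each switch, restrict $G$ to the edge or square spanned by the two pure profiles. The restricted field on $\mathbb R^4$ depends only on the active coordinates, through $\sigma$. For $(\epsilon,\pi)$ near $(0,\pi_0)$, their velocities are bounded away from zero.

Along a solution, the field thus tends exponentially fast, with all derivatives, to its constant values $G_-$ and $G_+$ at the two profiles. For each $z_-$ there is a unique solution with $z(t)-tG_-\to z_-$ as $t\to-\infty$, by the contraction principle on a half-line. For this solution $z(t)-tG_+$ has a limit $\mathcal S(z_-)$ as $t\to+\infty$. The map $\mathcal S$ is smooth in $(z_-,\epsilon,\pi)$. By translation invariance,

$$\mathcal S(z+tG_-+w)=\mathcal S(z)+tG_++w\tag{5}$$

whenever the active coordinates of $w$ vanish.

Let $G_{02}$ be the value of $G$ at the profile $(0,2)$. By (5), the composition of the seven maps $\mathcal S$ induces a map $\Psi$ on the three-dimensional space of lines $z(t)=z+tG_{02}$. On such a line, let $t_1$ and $t_2$ be the times at which $p_1=0$ and $q_2=0$. We use the linear coordinates

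$$\zeta=t_2-t_1,\qquad T_1=-\frac{q_1(t_1)}{4g_1\kappa},\qquad T_2=-\frac{p_2(t_2)}{4g_2\kappa}.$$

At $\epsilon=0$ these are the phase lag and the two periods.

**Lemma A.1.** *We have $\Psi(\zeta,T_1,T_2)=L\,(T_1,T_2)^\top+J(\zeta)$, where the $3\times2$ matrix $L$ and the function $J$ are smooth in all variables, including $(\epsilon,\pi)$. At $\epsilon=0$,*

$$\Psi(\zeta,T_1,T_2)=(\zeta+T_2-T_1,\;T_1,\;T_2).$$

*Suppose $\zeta$ is bounded, $T_2/T_1$ is near $1$, $T_1$ is large, and $t_1\in[T_1/8,T_1/4]$. Then one turn of the flow of $G$ changes the coordinates by $\Psi$, up to an error that is exponentially small in $T_1$ together with its $\epsilon$-derivative. Along any path within distance $1$ of this solution, $\int\|DG\|\,dt=O(1)$.*

*Proof.* By (5), $\mathcal S$ is affine at a single switch. At the double switch, which comes first, it is a linear map plus a function of $\zeta$. This gives the form of $\Psi$.

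At $\epsilon=0$ the active coordinates have constant velocity, and $\int(\sigma(gt)-\mathbf 1_{t>0})\,dt=0$ for $g>0$. Each $\mathcal S$ therefore agrees with the step-function dynamics, in which each oscillator returns after its own period.

Now concatenate the seven restricted solutions. The switches are separated by times of order $T_1$. During each piece, the strategies outside its face have probability exponentially small in $T_1$, and consecutive pieces match to the same accuracy. Within distance $1$ of this path, $\|DG\|$ decays exponentially in the time to the nearest switch, so its integral is bounded. Gronwall's inequality, applied to the equation and to its $\epsilon$-derivative, gives the error bounds. □

Define

$$W(\zeta)=\frac1{16}\int_{\mathbb R}\sigma(g_1t/4)\,\sigma(g_2(\zeta-t)/4)\,dt-l^2\zeta.$$

Then $W'\le\frac1{16}-l^2<0$, so $W$ has exactly one zero. Let $\zeta_0$ be this zero for $l=\frac5{12}$.

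**Lemma A.2.** *If $T_1=T_2=T$, then the $T_k$ component $T_k'$ of $\Psi$ satisfies*

$$\kappa\,\partial_\epsilon T_k'\big|_{\epsilon=0}=1+2\theta g_j\Big[\tfrac32l^2\big(l-\tfrac5{12}\big)T+W(\zeta)\Big]+\frac{(-1)^k\beta}{g_k}\Big[\big(\tfrac{3l-1}2-\tfrac1{16}\big)T-\zeta\Big].\tag{6}$$

*Proof.* Both sides are affine in $T$. By Lemma A.1 we may take $T$ large and discard exponentially small terms.

At $\epsilon=0$ the orbit closes, so the dependence of the coordinates on $\epsilon$ makes no first-order contribution. Thus $g_k\kappa\,\partial_\epsilon T_k'$ is the first-order change of $H_k$ over one turn. Since $\nabla H_k\cdot F_0=0$, equation (4) shows that this change is

$$\oint\Big(\tfrac12D^2H_k(F_0,F_0)+\nabla H_k\cdot F_1\Big)dt.$$

The first term gives $\frac12\oint(P_k\,dx_k+Q_k\,dy_k)=g_k$.

For the second, use (3) and $\nabla H_k=(\tilde x_k,\tilde y_k)=(Q_k,-P_k)/g_k$. The terms in $P_k^2Q_k$ and $P_kQ_k^2$ integrate to zero, because $P_k=\dot p_k$ depends only on $q_k$ and $Q_k=\dot q_k$ only on $p_k$. For the same reason, $\tilde x_k$, $\tilde y_k$ and $\tilde x_k\tilde y_k$ integrate to zero. With $c_{kj}=\oint\tilde x_k\tilde y_j\,dt$, what remains is

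$$-2\theta g_1g_2\oint\tilde x_k\tilde y_k(m_jy_j+n_jx_j)\,dt+(-1)^k\beta c_{21}.$$

Since $x_1x_2$ and $y_1y_2$ are negligible, this equals

$$2\theta g_1g_2\big(\tfrac1{16}c_{12}+l^2c_{21}\big)+(-1)^k\beta c_{21}.$$

Set $t_1=0$. The variables $x_1$ and $y_2$ overlap only at the double switch, where $p_1=g_1t/4$ and $q_2=g_2(\zeta-t)/4$. The variable $x_2$ switches on at time $\zeta+\frac34(1-l)T$, and $y_1$ switches off at time $T-\frac34(1-l)T$. Hence

$$c_{12}=\int_{\mathbb R}\sigma(g_1t/4)\,\sigma(g_2(\zeta-t)/4)\,dt-l^2T,\qquad c_{21}=\big(\tfrac{3l-1}2-\tfrac1{16}\big)T-\zeta.$$

Substituting and dividing by $g_k$ gives (6). □

**Lemma A.3.** *Uniformly for bounded $\zeta$, we have $\det D\Psi=1-d(\zeta)\epsilon^3+O(\epsilon^4)$, where*

$$d(\zeta)=\Big(\frac{\theta g_1g_2}8\Big)^2\int_{\mathbb R}\sigma'(g_1t/4)\,\sigma'(g_2(\zeta-t)/4)\,dt>0.$$

*Proof.* The composition of the maps $\mathcal S$ commutes with translation along $G_{02}$, so it has the same determinant as $\Psi$. By Liouville's formula, $\ln\det D\Psi$ is the sum over the seven switches of $\int\operatorname{div}G\,dt$.

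The times at distance more than $1/\epsilon$ from a switch contribute an exponentially small amount. Divide the remaining time into $O(\epsilon^{-2})$ intervals of length $\epsilon$. Each contributes $\ln\det D\Phi+O(\epsilon^{20})$, with $\Phi$ restricted to the face of the switch.

At a single switch, the active coordinate has a constant increment and the other increments depend only on it. So $\det D\Phi=1$.

At the double switch $x_2=y_1=0$, so $P_1=g_1/4$ and $Q_2=-g_2/4$. By (3), the derivative of the increment of $p_1$ with respect to $y_2$ is $\epsilon^2\theta g_1g_2/8+O(\epsilon^3)$. The derivative of the increment of $q_2$ with respect to $x_1$ has the same expansion. Therefore

$$\det D\Phi=1-\epsilon^4\Big(\frac{\theta g_1g_2}8\Big)^2\sigma'(p_1)\sigma'(q_2)\,(1+O(\epsilon)).$$

Summing the logarithms gives a Riemann sum of mesh $\epsilon$ for the stated integral. □

**Proof of Theorem 3.1.** *Choice of the game.* Let $\lambda=1-\epsilon^4$. We seek $\nu$ and $\pi$ such that

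$$L\,(1,1+\nu)^\top=\lambda\,(0,1,1+\nu)^\top.\tag{7}$$

The first equation reads $\nu+O(\epsilon)=0$. The other two hold identically at $\epsilon=0$, so they remain smooth after division by $\epsilon$. By (6), at $\epsilon=\nu=0$ they become

$$3\theta g_jl^2\big(l-\tfrac5{12}\big)+\frac{(-1)^k\beta}{g_k}\big(\tfrac{3l-1}2-\tfrac1{16}\big)=0,\qquad k=1,2.$$

They hold at $\pi_0$, where their Jacobian determinant in $(l,\beta)$ is $3\theta l^2/8\neq0$. The implicit function theorem gives smooth solutions $\nu(\epsilon)=O(\epsilon)$ and $\pi(\epsilon)=\pi_0+O(\epsilon)$. We fix this game.

*Phase locking.* Put $\rho=T_1$ and $w=T_2-(1+\nu)T_1$. By (6) and (7), $\Psi$ takes the form

$$\begin{aligned}\zeta'&=\zeta+w+O(\epsilon),\\ w'&=w+\epsilon\big[2\theta(g_1-g_2)W(\zeta)/\kappa+c_1w+O(\epsilon)\big],\\ \rho'&=\lambda\rho+\epsilon\big[(1+2\theta g_2W(\zeta))/\kappa+c_2w+O(\epsilon)\big].\end{aligned}\tag{8}$$

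Here $W$ and $\kappa$ are evaluated at $l=\frac5{12}$, and $c_1,c_2$ are constants. The error terms are smooth and, by (7), independent of $\rho$.

By the implicit function theorem, the first two lines have a fixed point $\xi^*=(\zeta_0,0)+O(\epsilon)$. Their derivative there is

$$B=I+\begin{pmatrix}O(\epsilon)&1+O(\epsilon)\\-\Omega\epsilon+O(\epsilon^2)&O(\epsilon)\end{pmatrix},\qquad\Omega=-\frac{2\theta(g_1-g_2)W'(\zeta_0)}\kappa>0.$$

The eigenvalues of $B$ are $1\pm i\sqrt{\Omega\epsilon}+O(\epsilon)$, so they are not real. By Lemma A.3 and the triangular form of (8), their squared modulus is

$$\det B=\lambda^{-1}\det D\Psi=1-d(\zeta_0)\epsilon^3+O(\epsilon^4).$$

Write $B=\frac12(\operatorname{tr}B)I+s\mathcal J$, where $\mathcal J^2=-I$ and $s$ has order $\sqrt\epsilon$. In the norm $|\xi|_*^2=|\xi|^2+|\mathcal J\xi|^2$, the matrix $B$ multiplies lengths by $\sqrt{\det B}$. Also $|\xi|\le|\xi|_*\le O(\epsilon^{-1/2})|\xi|$.

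*The trap.* Consider the cylinder

$$\mathcal C=\Big\{|(\zeta,w)-\xi^*|_*\le\epsilon^4,\quad\frac1{2\kappa\epsilon^3}\le\rho\le\frac2{\kappa\epsilon^3}\Big\}.$$

The linear part $B$ reduces its radius by an amount of order $\epsilon^7$. The nonlinear remainder is $O(\epsilon^{15/2})$ in the norm $|\cdot|_*$. On $\mathcal C$ we also have $\rho'=(1-\epsilon^4)\rho+\epsilon/\kappa+O(\epsilon^2)$, which moves both ends inward by an amount of order $\epsilon$. For small $\epsilon$, therefore, the $\epsilon^8$-neighborhood of $\Psi(\mathcal C)$ lies in $\mathcal C$.

Let $K$ be the compact set of points $z$ whose line $z+tG_{02}$ has coordinates in $\mathcal C$ and has $t_1\in[\rho/8,\rho/4]$. One turn from $K$ takes time $O(\epsilon^{-3})$, which is $O(\epsilon^{-4})$ steps of $\Phi$. Each step differs from the flow by $O(\epsilon^{20})$, and by Lemma A.1 these errors are amplified by a bounded factor. So the orbit of $\Phi$ comes back with coordinates within $O(\epsilon^{16})$ of those given by $\Psi$.

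On its return, $t_1$ decreases by about $\epsilon$ per step, so some iterate has $t_1\in(\rho/8,\rho/4)$. That iterate lies in the interior of $K$. Hence $K$ is a trap. □

## B PROOF OF THEOREM 3.3

Side payments do not affect incentives. At an equilibrium, therefore, $a^\top Mb=\|Mb\|_1$ and $-b^\top Ma=\|Ma\|_1$. Adding these gives $Ma=Mb=0$. Since $M$ is invertible, $a=b=0$. This proves the first claim.

Write $a_k=\tanh p_k$ and $b_k=\tanh q_k$. Linear MWU in the game (2) is

$$\begin{aligned}p_k&\mapsto p_k+\operatorname{artanh}\frac{h(Mb)_k}{1+\eta\bar b+\mu h(Ua)_k},\\ q_k&\mapsto q_k-\operatorname{artanh}\frac{h(Ma)_k}{1+\frac\epsilon4((\Pi-U)b)_k}.\end{aligned}\tag{9}$$

Implied constants below may depend on $\epsilon,\delta,\eta,\omega$, but not on $h$.

**The synchronized plane.** The plane on which all $p_k$ equal a common $p$ and all $q_k$ equal a common $q$ is invariant. From now on, $a=\tanh p$, $b=\tanh q$ and $\psi=b/(1+\eta b)$ are scalars. Primes denote derivatives in $p$ or $q$. Since $b/(1+\eta b)^2=\psi-\eta\psi^2$ and $\mu\eta=-\Lambda$, the increments on the plane are

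$$\Delta p=h\psi-h^2a(\mu\psi+\Lambda\psi^2)+O(h^3),\qquad\Delta q=-ha+O(h^3).$$

The limiting flow $\dot p=\psi$, $\dot q=-a$ moves along the closed level curves of $H=\ln\cosh p+\int_0^q\psi$. One step changes $H$ by $h^2D+O(h^3)$, where

$$D=\tfrac12(a'\psi^2+\psi'a^2)-a^2(\mu\psi+\Lambda\psi^2).$$

Let $\langle\cdot\rangle$ denote the time average over a level curve. The functions $a^2\psi$, $a'\psi$ and $a'\psi^2-\psi'a^2=\frac d{dt}(a\psi)$ are time derivatives, so they average to zero. Hence

$$\langle D\rangle=\langle\psi'a^2-\Lambda a^2\psi^2\rangle.\tag{10}$$

**The transverse directions.** Let $e\perp\mathbf 1$ be an eigenvector of $\Pi$. Then $Me=\omega e$, $Ue=-e/(n-1)$ and $\frac\epsilon4(\Pi-U)e=\nu e$, where

$$\nu=\tfrac\epsilon4\big(\pm1+\tfrac1{n-1}\big),\qquad|\nu|\ge\epsilon/6 .$$

Perturbations of the form $(\xi_1e,\xi_2e)$ span the orthogonal complement of the plane. The derivative of (9) acts on $(\xi_1,\xi_2)$ by

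$$I+h\begin{pmatrix}0&\frac{\omega b'}{1+\eta b}\\-\omega a'&\nu ab'\end{pmatrix}+h^2\begin{pmatrix}\frac{a'(\mu\psi+\Lambda\psi^2)}{n-1}&O(1)\\0&0\end{pmatrix}+O(h^3).\tag{11}$$

Since $\Delta b=-hab'+\frac{h^2}2a^2b''+O(h^3)$, the logarithm of the determinant of (11) is $-\nu\Delta b+h^2R+O(h^3)$, where

$$R=\tfrac\nu2a^2b''-\tfrac{\nu^2}2a^2b'^2+\frac{\omega^2a'b'}{1+\eta b}+\frac{a'(\mu\psi+\Lambda\psi^2)}{n-1}.$$

By the same averaging identities,

$$\langle R\rangle=\Big\langle\tfrac\nu2a^2b''-\tfrac{\nu^2}2a^2b'^2+\frac{\omega^2a'b'}{1+\eta b}+\frac{\Lambda\psi'a^2}{n-1}\Big\rangle.\tag{12}$$

Put $\mathcal E(r)=-\frac12\ln(1-r^2)$, $E_0=\mathcal E(\delta/4)$ and $E_1=\mathcal E(\delta)$. Fix $E_2>E_1$ larger than the value of $H$ at $a=b=1-2\delta$ for all small $\eta$.

**Lemma B.1.** *For all sufficiently small $\eta,\omega>0$:*

- *$\langle D\rangle>0$ at the level $E_0$;*
- *$\langle D\rangle<0$ at all levels in $[E_1,E_2]$;*
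- *$\langle R\rangle<0$ at all levels in $[E_0,E_2]$, for both values of $\nu$.*

*Proof.* The right sides of (10) and (12) do not involve $\mu$, and they extend continuously to $\eta=\omega=0$. By compactness it suffices to check the signs there.

In that case $\psi=b$, and the level $\mathcal E(r)$ is the curve $(1-a^2)(1-b^2)=1-r^2$. Let $\mathbb E$ denote expectation on this curve under the probability measure proportional to $a^2b'\,dt=|a|\,|db|$. The density of $b$ on $[-r,r]$ is proportional to $\sqrt{(r^2-b^2)/(1-b^2)}$.

This density decreases in $|b|$, and its ratio to the semicircle density increases in $|b|$. Comparison with the uniform and semicircle laws gives $r^2/4\le\mathbb E\,b^2\le r^2/3$.

By (10),

$$\frac{\langle D\rangle}{\langle a^2b'\rangle}=1-\frac8{\delta^2}\,\mathbb E\frac{b^2}{1-b^2}.$$

This is positive for $r=\delta/4$ and at most $-1$ for $r\ge\delta$.

The symmetry $q\mapsto-q$ gives $\langle a^2b''\rangle=0$. So by (12) and the choice of $n$,

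$$\frac{\langle R\rangle}{\langle a^2b'\rangle}=-\frac{\nu^2}2\mathbb E(1-b^2)+\frac\Lambda{n-1}\le-\frac{\epsilon^2}{108}+\frac8{\delta^2(n-1)}<0.\qquad□$$

Lemma B.1 shows that (11) contracts area on average. The small parameter $\omega$ supplies a rotation, which turns this into contraction of every vector.

**Lemma B.2.** *For small $\eta,\omega>0$, on a neighborhood of the annulus $\mathcal A=\{E_0\le H\le E_2\}$ there is a complex coordinate $Z$ on the $(\xi_1,\xi_2)$-plane with the following properties. It is real-linear in $\xi$ and smooth in $(p,q)$. The linear differential equation given by the order-$h$ term of (11) becomes $\dot Z=i\varpi Z$, where $\varpi$ depends only on $H$. Over one period of the level curve, $Z$ rotates by an angle $\vartheta\in(0,\pi)$.*

*Proof.* Since $ab'=-\dot b$, the substitution $\hat\xi_2=e^{\nu b}\xi_2$ gives $\dot\xi_1=\omega\gamma_1\hat\xi_2$ and $\dot{\hat\xi}_2=-\omega\gamma_2\xi_1$, with $\gamma_1,\gamma_2$ positive and periodic. The monodromy matrix has determinant $1$ and trace

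$$2-\omega^2\oint\gamma_1\,dt\oint\gamma_2\,dt+O(\omega^3).$$

For small $\omega$ its eigenvalues are $e^{\pm i\vartheta}$ with $0<\vartheta<\pi$.

On the ray $q=0$, $p>0$, choose a left eigenvector for $e^{i\vartheta}$ that depends smoothly on $H$. Transport it along the flow and multiply by $e^{i\varpi t}$, where $\varpi$ is $\vartheta$ divided by the period. The resulting functional is periodic and defines $Z$. □

**Proof of Theorem 3.3.** Fix $\eta,\omega$ as in the two lemmas. Take $\eta$ small enough that also $|a|,|b|<\frac32\delta$ on $\{H\le E_1\}$.

In the coordinate $Z$, the map (11) has the form

$$Z\mapsto e^{ih\varpi}\big(Z+h^2(k_1Z+k_2\bar Z)\big)+O(h^3|Z|),$$

where $k_1,k_2$ are smooth functions of $(p,q)$. Its log-determinant is $2h^2\operatorname{Re}k_1+O(h^3)$. This differs from the log-determinant of (11) by the increment of $\ln|\det(\partial Z/\partial\xi)|$. Consequently

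$$V=\ln|Z|^2+\nu b-\ln|\det(\partial Z/\partial\xi)|$$

changes in one step by $h^2\big(R+2\operatorname{Re}(k_2\bar Z/Z)\big)+O(h^3)$.

Along the limiting flow, the integrals of $k_2\bar Z/Z$ over successive periods form a geometric sequence with ratio $e^{-2i\vartheta}\ne1$. Their partial sums are therefore bounded, uniformly on $\mathcal A$.

Consider a window of $\tau=\lfloor L/h\rfloor$ steps. During the window, the discrete orbit and the direction of $Z$ follow the limiting flow within $O_L(h)$. The total changes over the window are thus

$$\Delta H=h\big(L\langle D\rangle+O(1)\big)+O_L(h^2),\qquad\Delta V=h\big(L\langle R\rangle+O(1)\big)+O_L(h^2),$$

where the $O(1)$ terms do not depend on $L$. Choose $L$ large and then $h$ small. Lemma B.1 gives three conclusions.

1. The map $\Phi^\tau$ sends $\mathcal A$ into its interior relative to the plane. Indeed, $H$ rises near $E_0$, falls near $E_2$, and changes by only $O(Lh)$ in any window.
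2. Each window that starts with $H\ge E_1$ lowers $H$ by a fixed positive amount.
3. Each window lowers $V$ by a fixed positive amount, for every nonzero $\xi$ and both values of $\nu$.

The difference $V-\ln|\xi|^2$ is bounded. So for some $m$, the transverse derivative of $\Phi^{m\tau}$ has operator norm at most $\frac13$ throughout $\mathcal A$.

Let $K$ be the product of $\mathcal A$ with the closed transverse ball of radius $\varrho$. Since the plane is invariant, $\Phi^{m\tau}(K)\subseteq\operatorname{int}K$ for small $\varrho$. Hence $K$ is a trap. By the choice of $E_0$ and $E_2$, its interior contains the profile $a=b=1-2\delta$. This proves the second claim.

Orbits that start in $K$ stay within $O(\varrho)$ of the plane. For small $\varrho$, conclusion 2 therefore holds for their projections as well. Each projection eventually enters and remains in $\{H\le E_1+O(Lh)\}$. With $h$ and $\varrho$ small, this gives $|a_k|,|b_k|\le2\delta$ for every $k$, so every probability is within $\delta$ of its equilibrium value. This proves the third claim. □
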